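# A short proof of a factor-4 approximation for the metric k-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar, Guha, Tardos, & Shmoys showed that, for the metric k-median problem, one can find in polynomial time a solution that costs at most $6\frac23$ times the optimum of the natural linear programming relaxation. We give a short, self-contained proof of this guarantee, using a different algorithm, and with 4 in place of $6\frac23$. The algorithm is deterministic and solves no linear program. It grows a ball around each point and keeps a set of centers with disjoint balls, opening and closing one center at a time. The analysis consists of three brief lemmas and relies on no outside result.

## 1 Introduction

In the *metric k-median problem*, one must choose at most k centers among n points of a metric space, so that the total distance from the points to their nearest centers is as small as possible. Charikar, Guha, Tardos, & Shmoys [7] gave the first constant-factor approximation algorithm. Their solution costs at most $6\frac23$ times the optimum of the linear programming (LP) relaxation. We prove the same statement with a factor of 4, by a much shorter argument.

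The factor itself is not new. Jain & Vazirani [13] obtained a factor of 6, which Charikar & Guha [6] and Jain, Mahdian, & Saberi [12] reduced to 4. Charikar & Li [8] obtained 3.25 by dependent rounding, and Arya et al. [3] obtained $3+\epsilon$ by local search. Cohen-Addad et al. [9] reached $2+\epsilon$ (see also Byrka et al. [5]), and recent preprints announce factors below 2 [4] and $1+2/e+\epsilon$ [15]. The simplest earlier proof known to us of a factor of at most $6\frac23$ is the analysis of single-swap local search by Gupta & Tangwongsan [11], which gives $5+\epsilon$ relative to the integer optimum. We compare it with ours in Section 6.

Our ingredients come from work on the *uncapacitated facility location problem*, in which the bound k is replaced by a price $\lambda$ for each center. Jain & Vazirani [13] introduced the idea of varying this price to solve the k-median problem, together with an accounting in which the price cancels. Mettu & Plaxton [14] associated a radius with each location, and opened a center at the location of smallest radius among those far from all open centers. We use their radii and their greedy rule, and Lemma 4 adapts their charging argument.

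The closest earlier work is by Archer, Rajagopalan, & Shmoys [2]. They showed that a variant of the Mettu–Plaxton algorithm admits the accounting of [13]. They also modified the Jain–Vazirani algorithm so that some price yields exactly k centers; this bounds the integrality gap by 3, but does not give a polynomial-time algorithm. Ahmadian, Norouzi-Fard, Svensson, & Ward [1] later reached exactly k centers in polynomial time, by raising the price and losing at most one center at a time. We follow this plan too. Their main difficulty is that the underlying dual solutions are unstable as the price changes. In a different setting, Degener, Gehweiler, & Lammersen [10] maintain a solution of Mettu–Plaxton type for moving points.

What we add is a pair of inequalities that make this plan easy to carry out. They hold strictly for a center that has just been opened, and so we simply raise the price until one of them becomes tight, and then close a center that appears in it.

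## 2 The k-median problem

We work with the weighted problem treated in [7]. The input is a set $N$ of $n$ locations, an integer $k\ge 1$, a demand $d_j\ge 0$ for each $j\in N$, and costs $c_{ij}\ge 0$ that are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. We assume that some demand is positive, since otherwise every solution is optimal. For $S\subseteq N$, let $c(j,S)=\min_{s\in S}c_{sj}$, with $c(j,\emptyset)=\infty$. We seek a set $S$ of at most k centers that minimizes
$$\mathrm{cost}(S)=\sum_{j\in N}d_j\,c(j,S).$$

A *fractional solution*, that is, a feasible solution to the LP relaxation, is a pair $(x,y)\ge 0$ such that
$$\sum_{i\in N}x_{ij}=1\ \text{ for each } j,\qquad x_{ij}\le y_i\ \text{ for each } i,j,\qquad \sum_{i\in N}y_i\le k. \tag{1}$$
Its cost is $C_{LP}=\sum_{i,j}d_jc_{ij}x_{ij}$. Each nonempty set of at most k centers gives a 0-1 solution to (1) of the same cost.

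### 2.1 Outline of the method

Write $a^+=\max(a,0)$. For a price $\lambda\ge 0$, the *radius* $r_i=r_i(\lambda)$ of location $i$ is the largest number such that
$$\sum_{j\in N}d_j\,(r_i-c_{ij})^+=\lambda. \tag{2}$$
As a function of $r_i$, the left-hand side is zero up to the distance from $i$ to the nearest positive demand. From there on, it is continuous and strictly increasing, with at most $n$ linear pieces. Hence $r_i(\lambda)$ is non-negative and continuous, has at most $n$ linear pieces, and tends to infinity with $\lambda$.

The algorithm maintains a price $\lambda$ and a set $S$ of open centers, subject to the following *constraints*:
$$r_s+r_t\le c_{st}\qquad\text{for all distinct } s,t\in S, \tag{3}$$
$$3r_s\le 3r_i+c_{is}\qquad\text{for all } s\in S \text{ and } i\in N \text{ with } c_{is}>0. \tag{4}$$
Informally, the balls around the centers are disjoint, and no center has a much smaller ball nearby. If $c_{is}=0$, then $r_i=r_s$, so the inequality in (4) holds automatically and is not counted as a constraint.

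Call a location $i$ *covered* if $c(i,S)\le 3r_i$. In particular, every open center is covered. Start with $\lambda=0$ and $S=\emptyset$, and repeat the following steps as long as some location is uncovered.

**Step 1:** Add to $S$ an uncovered location of smallest radius.

**Step 2:** If $|S|=k+1$, raise $\lambda$ (possibly by zero) to the first value at which some constraint (3) or (4) is tight. Choose one tight constraint, and delete its center $s$ from $S$.

All ties may be broken arbitrarily. Sections 3–5 establish three properties of this method.

- The steps are well defined, and the constraints always hold (Lemma 2).
- The algorithm stops in polynomial time (Lemma 3).
- When it stops, $\mathrm{cost}(S)\le 4C_{LP}$ for every fractional solution (Lemma 4).

**Theorem 1** *For the metric k-median problem with non-negative demands, Steps 1 and 2 find, deterministically and in polynomial time, at most k centers whose cost is at most 4 times the optimum of the LP relaxation. In particular, they form a 4-approximation algorithm.*

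**Proof:** Each iteration ends with $|S|\le k$, so the output is feasible. Lemma 3 bounds the running time. Apply Lemma 4 to an optimal fractional solution, whose cost is at most the integer optimum. □

## 3 Step 1: Opening a center

**Lemma 2** *The steps are well defined, and the constraints hold throughout. Each constraint holds strictly whenever Step 1 imposes it.*

**Proof:** Suppose that $S$ satisfies the constraints, and that Step 1 is about to add $h$. For each $s\in S$, we have $3r_h<c_{hs}$, since $h$ is uncovered. Then (4) gives $3r_s\le 3r_h+c_{hs}<2c_{hs}$. Adding these bounds yields $r_h+r_s<c_{hs}$, so the new constraints (3) are strict.

Now let $c_{ih}>0$. If $i$ is uncovered, then $r_h\le r_i$ by the choice of $h$. If $i$ is covered, then $3r_h<c(h,S)\le c_{ih}+c(i,S)\le c_{ih}+3r_i$. In both cases $3r_h<3r_i+c_{ih}$, so the new constraints (4) are strict.

In Step 2, there are $k+1\ge2$ centers, and their radii are continuous and tend to infinity. Hence there is a first price at which a constraint is tight, and none is violated up to that price. Deleting a center only removes constraints. □

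## 4 Step 2: Closing a center

**Lemma 3** *The algorithm stops after $O(n^3)$ iterations, and runs in polynomial time.*

**Proof:** Fix one of the at most $2n^2$ possible constraints. Its slack is a fixed function of $\lambda$ with at most $2n$ linear pieces. When the constraint causes a deletion, its slack is zero, and it ceases to be imposed. Before it can cause another deletion, Step 1 must impose it again, and its slack is then positive by Lemma 2. The price never decreases, and a linear function cannot be zero, then positive, and then zero again. So the constraint causes at most one deletion per piece. In all, there are at most $4n^3$ deletions, and hence at most $4n^3+n$ iterations.

The pieces of the radii are found by sorting the costs. Step 2 then amounts to solving one linear equation for each piece of each constraint. These equations are determined directly by the input, so all prices and radii that occur have polynomial size. □

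## 5 Bounding the cost

**Lemma 4** *When the algorithm stops, $\mathrm{cost}(S)\le 4C_{LP}$ for every fractional solution $(x,y)$.*

**Proof:** The price stays at zero until $|S|$ first reaches $k+1$, and from then on each iteration ends with $|S|=k$. In either case, $\lambda|S|=\lambda k$. Let $p_j=\sum_{s\in S}(r_s-c_{sj})^+$, so that $\sum_j d_jp_j=\lambda k$ by (2). We claim that
$$c(j,S)+3p_j\le c_{ij}+3r_i\qquad\text{for all } i,j\in N. \tag{5}$$
If $p_j=0$, this follows from the triangle inequality, since $i$ is covered. Otherwise $c_{sj}<r_s$ for some $s\in S$. This center is unique, since a second one, $t$, would give $c_{st}<r_s+r_t$, contrary to (3). So $p_j=r_s-c_{sj}$, and by (4) and the triangle inequality,
$$c(j,S)+3p_j\le 3r_s-2c_{sj}\le 3r_i+c_{is}-2c_{sj}\le 3r_i+c_{ij}.$$

Now write the right-hand side of (5) as $4c_{ij}+3(r_i-c_{ij})$, multiply by $d_jx_{ij}$, and sum over $i$ and $j$. By (1) and (2),
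$$\mathrm{cost}(S)+3\lambda k\;\le\;4C_{LP}+3\sum_{i\in N}y_i\sum_{j\in N}d_j(r_i-c_{ij})^+\;\le\;4C_{LP}+3\lambda k.$$
Subtracting $3\lambda k$ proves the lemma. □

## 6 The proof in retrospect

The Mettu–Plaxton algorithm builds its solution from scratch at a fixed price, and so a small change in the price can change many centers. Constraints (3) and (4) record only as much of its greedy order as Lemma 4 needs. They survive the deletion of any center, and they are compatible with the next greedy insertion. This is why the number of centers can be held at k while the price rises.

As a result, the proof needs none of the filtering, half-integral solutions, or distributions over trees of [7]. Unlike the primal-dual proofs [6, 12, 13], it needs neither a search for two solutions with too few and too many centers, nor a rounding step to combine them. Unlike [1], it constructs no sequence of nearby dual solutions, because the radii already vary continuously.

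The local search proof [11] maps the optimal centers to the current ones, and classifies the current centers by their number of preimages. It then builds k test swaps by a counting argument, and bounds a reassignment of clients for each swap. A separate threshold argument gives polynomial time, at the cost of an $\epsilon$. Here the solution used for comparison is never matched with ours: it only supplies the weights with which (5) is averaged. For this reason, the bound applies to fractional solutions at no extra effort. Thus the three lemmas above, which include the running time, also recover the LP-relative guarantee of [7], which the proof in [11] does not give.
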